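# One contraction step links recurrent networks with small weights to definite memory machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammer and Tiňo (2003) showed that definite memory machines approximate contractive recurrent networks uniformly on sequences of all lengths, and that contractive networks simulate all such machines. We give a simpler proof. Applying one rounded network step to an approximating machine produces another machine. Hence the infimum $E$ of the approximation errors satisfies $E\le CE$, where $C<1$ is the contraction parameter, and so $E=0$. For the converse we use one formula for all sigmoidal activations and replace the appeal to approximation theorems by linear algebra. The same contraction step, together with a count of sign patterns, yields distribution independent learnability for arbitrary real inputs, without fat-shattering dimensions or capacity bounds for sigmoidal networks.

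## 1 Introduction

Text, speech and measured time series are commonly processed in one of two ways. A model may inspect a window of recent inputs, or it may update a state which can depend on the entire past. Recurrent neural networks are of the second kind, but with small weights they behave much like models of the first kind (Tiňo, Čerňanský, Beňušková, 2004).

The explanation is the main theorem of (Hammer and Tiňo, 2003), cited below as HT with the numbering of the manuscript of January 24, 2003. Contractive networks are uniform limits of definite memory machines (HT, Corollary 3.6), and every such machine is computed by a contractive network (HT, Lemma 4.1). The first direction is proved there in four stages: truncation of the input, transfer of coverings to recursive function classes, quantization of the states, and quantization of the inputs. The second combines a delay line with approximation or interpolation theorems for feedforward networks. An accompanying result on learnability (HT, Section 5) uses the fat-shattering characterization of uniform convergence and the bounds of (Karpinski and Macintyre, 1995).

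Later work contains short treatments of some of these stages. A truncation estimate for bounded inputs is given in (Miller and Hardt, 2018), and perturbations of the transition function are treated in (Grigoryeva and Ortega, 2018). Alternatively, one can combine the continuity of echo states (Jaeger, 2001) with compactness of the space of histories (Boyd and Chua, 1985). On either route, an arbitrary input set still has to be reduced to a finite alphabet. A regular language beyond the reach of contractive networks is exhibited in (Paaßen et al., 2020), where the general approximation theorem is quoted without proof. Quantitative generalization bounds under norm constraints can be found in (Chen, Li, Zhao, 2019; Gonon, Grigoryeva, Ortega, 2019).

We will show that a single step replaces the four stages. After fixing notation, we prove the approximation theorem for general contractions and specialize it to networks. We then prove the converse and finally turn to learnability. Two hypotheses of HT need a precise reading, and in both cases we show that the statement would otherwise fail. The only result used without proof is Hoeffding's inequality, which is needed only for learnability.

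## 2 Finite memory and recursive processing

Let $X^*$ be the set of finite sequences over a nonempty set $X$, written with the most recent entry first. The empty sequence is $[\,]$, and $xs$ is the sequence $s$ with $x$ put in front. The truncation $T_L(s)$ keeps the first $L$ entries of $s$, or all of them if there are fewer. A map on $X$ is applied to sequences entry by entry.

**Definition 2.1** *A function $g$ on $X^*$ is* definite *if there are a length $L$ and a labeling $\kappa$ of $X$ with finitely many labels such that $g(s)$ depends only on $T_L(\kappa(s))$.*

A definite function has finite range. Choose one input for each label which occurs, and let $Q(x)$ be the chosen input with the same label as $x$. Then
$$g(s)=g(T_L(Q(s))).$$
Thus $g$ is a *definite memory machine* (DMM) over the finite alphabet $Q(X)\subseteq X$, preceded by the quantization $Q$. If $X$ is finite, every input can have its own label, so that $Q$ is the identity. This is exactly the form required in HT, Corollary 3.6.

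**Definition 2.2** *Assume $U$ is a metric space, with distances written $|u-v|$. A transition function $f:X\times U\to U$ and an initial state $y\in U$ induce $\tilde f_y:X^*\to U$ by*
$$\tilde f_y([\,])=y,\qquad \tilde f_y(xs)=f(x,\tilde f_y(s)).$$
*For $0\le C<1$, we call $f$ a* $C$-contraction *if $|f(x,u)-f(x,v)|\le C|u-v|$ for all $x,u,v$.*

A *$\delta$-rounding* of a set $A$ in a metric space is a map $q:A\to A$ with finite range which moves no point by more than $\delta$. The set is *totally bounded* if it has a $\delta$-rounding for every $\delta>0$. Bounded subsets of $\mathbb R^n$ are totally bounded, as are subsets and finite unions of totally bounded sets. We always equip $\mathbb R^n$ with the maximum norm.

## 3 Contractive recurrent networks are limits of DMMs

**Theorem 3.1** *Assume $f:X\times U\to U$ is a $C$-contraction, $U$ is bounded, and $f(X,u)$ is totally bounded for each $u\in U$. Then for every $y\in U$ and $\epsilon>0$ there is a definite function $g:X^*\to U$ with*
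$$|\tilde f_y(s)-g(s)|\le\epsilon\quad\text{for all }s\in X^*.$$

**Proof.** Put $e(g)=\sup_s|\tilde f_y(s)-g(s)|$, and let $E$ be the infimum of $e(g)$ over all definite $g:X^*\to U$. It is finite because constants are definite and $U$ is bounded.

Take a definite $g$ with length $L$, labeling $\kappa$ and range $V$. For $\delta>0$, take a $\delta$-rounding $q$ of $f(X\times V)$ and set
$$g^+([\,])=y,\qquad g^+(xs)=q(f(x,g(s))).$$
This function is definite, with length $L+1$ and labeling $x\mapsto\big(\kappa(x),(q(f(x,v)))_{v\in V}\big)$. It is exact on $[\,]$, and
$$|\tilde f_y(xs)-g^+(xs)|\le|f(x,\tilde f_y(s))-f(x,g(s))|+\delta\le C\,e(g)+\delta.\tag{1}$$
So $E\le C\,e(g)+\delta$. Since $g$ and $\delta$ were arbitrary, $E\le CE$, that is, $E=0$. □

The set $X$ carries no structure, and no regularity in $x$ is assumed. The condition on $f(X,u)$ is automatic if $X$ is finite or $U$ is totally bounded. HT say "bounded" and use finite $\epsilon$-coverings of $U$, so they work with the latter assumption.

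The condition cannot be dropped. A uniform limit of definite functions has totally bounded range, and the range of $\tilde f_y$ contains $f(X,u)$ for every reachable state $u$. For example, approximation fails for $f(x,u)=x$ on an infinite set $X=U$ with the discrete metric.

**Definition 3.2** *A* recurrent network *(RNN) with activation $\sigma:\mathbb R\to\mathbb R$ computes $h\circ\tilde f_y$, where*
$$f(x,u)=\sigma(W_1x+W_2u+b),\qquad h(u)=M_1\sigma(M_2u+d).$$
*Here $x\in X\subseteq\mathbb R^{n_1}$, $u\in\mathbb R^{n_2}$, and $\sigma$ acts on each coordinate.*

**Corollary 3.3** *Assume $\sigma$ is $K$-Lipschitz and all entries of $W_2$ have modulus below $1/(Kn_2)$. Assume $\sigma$ or $X$ is bounded. Then $h\circ\tilde f_y$ is a uniform limit of definite functions.*

**Proof.** The map $f$ is a $C$-contraction with $C=Kn_2\max_{i,j}|(W_2)_{ij}|$, and $B=\sup_x|f(x,0)|$ is finite. Since $|f(x,u)|\le B+C|u|$, the cube $U=\{u:|u|\le R\}$ with $R=\max(|y|,B/(1-C))$ is invariant. Apply Theorem 3.1 on $U$. The readout $h$ is uniformly continuous there, and $h\circ g$ is definite whenever $g$ is. □

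Only the continuity of $h$ was used. For a continuous readout whose values are probability vectors, we therefore obtain approximation by Markov models of fixed order.

## 4 DMMs are computed exactly by contractive recurrent networks

We identify a finite alphabet $\Sigma$ with the standard unit vectors of $\mathbb R^n$. Outputs may be arbitrary vectors, which includes both coded symbols and the probability vectors of a Markov model.

**Theorem 4.1** *Assume $\sigma$ is nondecreasing and continuous, with finite limits $\sigma_-<\sigma_+$ at $-\infty$ and $+\infty$. Assume $g:\Sigma^*\to\mathbb R^k$ satisfies $g=g\circ T_L$ with $L\ge1$, and let $C\in(0,1)$. Then there is an RNN with $nL$ state neurons and arbitrarily small $W_1,W_2$ such that $h\circ\tilde f_y=g$ on $\Sigma^*$ and $f$ restricts to a $C$-contraction $\Sigma\times U\to U$ for a set $U$ containing $y$. If $\sigma$ is Lipschitz, $f$ can be made a $C$-contraction on all of $\mathbb R^n\times\mathbb R^{nL}$.*

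**Proof.** Fix $c\in(\sigma_-,\sigma_+)$ and let $\theta$ be the largest solution of $\sigma(\theta)=c$. Put $a_0=1$. By continuity we can choose $w_1,\dots,w_L>0$ in turn, as small as we like, so that
$$0<a_i:=\sigma(\theta+w_ia_{i-1})-c\le Ca_{i-1}.$$
For a state $u=(u_1,\dots,u_L)$ with blocks $u_i\in\mathbb R^n$, define
$$f(x,u)=\sigma\big(\theta+(w_1x,\ w_2(u_1-c),\ \dots,\ w_L(u_{L-1}-c))\big),$$
where scalars are added to every coordinate. Let $U$ consist of the points
$$\langle z_1,\dots,z_L\rangle=c+(a_1z_1,\dots,a_Lz_L),\qquad z_i\in\{0,1\}^n,$$
and let $y=\langle0,\dots,0\rangle$. For $x\in\Sigma$, the definition of the $a_i$ gives
$$f(x,\langle z_1,\dots,z_L\rangle)=\langle x,z_1,\dots,z_{L-1}\rangle.$$
A difference of size $a_{i-1}$ in block $i-1$ becomes one of size $a_i\le Ca_{i-1}$ in block $i$, so $f$ is a $C$-contraction on $U$. If $\sigma$ is $K$-Lipschitz, taking $w_i\le C/K$ makes it one everywhere. The state $\tilde f_y(s)$ records $T_L(s)$, padded with zero blocks, and hence determines $g(s)$.

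It remains to show that a readout can take any prescribed values on $U$. Let $S\subseteq\mathbb R^U$ be the linear span of the functions $\sigma\circ\ell$ with $\ell$ affine. It is closed because $U$ is finite. For $u,v\in U$, let $\ell_v(u)$ be $1/2$ minus the number of coordinates in which $u$ and $v$ differ. This is affine in $u$, since each coordinate takes only two values. As $\lambda\to\infty$,
$$\sigma(\lambda\ell_v(u))-\sigma(-\lambda)\ \longrightarrow\ \begin{cases}\sigma_+-\sigma_-&\text{if }u=v,\\0&\text{otherwise.}\end{cases}$$
So $S$ contains the indicator of every point, and $S=\mathbb R^U$. Apply this to each output coordinate. □

The Lipschitz condition in the last sentence of the theorem is absent from HT, where contraction is inferred from continuity alone. It is necessary, however. Suppose $f$ contracts on the whole space and $W_2$ has a nonzero entry. Varying the corresponding state coordinate shows that $\sigma$ is Lipschitz. If instead $W_2=0$, the network sees only the latest input.

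One may also ask for contraction on the cube $[\sigma_-,\sigma_+]^{nL}$, as in the proof in HT. Our construction provides it whenever $\sigma$ is Lipschitz and nonconstant on some interval: choose $c$ so that $\theta$ is interior to that interval, and take the $w_i$ small. If there is no such interval, no construction can do so for general $g$. Indeed, contraction makes $\sigma$ Lipschitz, hence constant, on the interval swept out by each neuron's argument, so that $f(x,\cdot)$ is constant on the cube.

For real analytic $\sigma$, all remaining parameters can be small as well. Take $c=\sigma(0)$ and $\theta=0$ to make $b$ small. Readout neurons with small weights and bias still span $S$, because a linear functional which annihilates them annihilates all neurons by analytic continuation in these parameters. Repeating neurons makes the entries of $M_1$ small.

## 5 Learnability

The equivalence is now proved, and we turn to the accompanying statements on generalization. As in HT, all functions and sets which occur are assumed to be measurable.

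**Definition 5.1** *For a class $\mathcal H$ of functions into $[0,1]$ and independent samples $s_1,\dots,s_m$ from a distribution $P$, put*
$$\Delta_{\mathcal H}=\sup_{\ell}\Big|\int\ell\,dP-\frac1m\sum_{i=1}^m\ell(s_i)\Big|,$$
*where $\ell$ ranges over the functions $|\varphi-\psi|$ with $\varphi,\psi\in\mathcal H$. The class has the distribution independent* UCED property *(uniform convergence of empirical distances) if $\sup_PP^m(\Delta_{\mathcal H}>\epsilon)\to0$ as $m\to\infty$, for every $\epsilon>0$.*

We need two standard facts. The second is the symmetrization argument of (Vapnik and Chervonenkis, 1971).

**Lemma 5.2** *Either of the following implies that $\mathcal H$ has the UCED property.*

1. *For every $\eta>0$, some class $\mathcal H'$ with the UCED property contains a uniform $\eta$-approximation of each member of $\mathcal H$.*
2. *There is a polynomial $p$ such that $\mathcal H$ has at most $p(m)$ restrictions to any $m$ points.*

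**Proof.** In the first case $\Delta_{\mathcal H}\le\Delta_{\mathcal H'}+4\eta$, which suffices.

In the second case, take an independent copy $(s_i')$ of the sample and independent uniform signs $\xi_i$. Jensen's inequality and the symmetry between $s_i$ and $s_i'$ give
$$\mathbb E\,\Delta_{\mathcal H}\le\mathbb E\sup_\ell\Big|\frac1m\sum_i\xi_i\big(\ell(s_i')-\ell(s_i)\big)\Big|.$$
For fixed samples, the supremum involves at most $p(2m)^2$ different averages. By (Hoeffding, 1963), an average of $m$ independent centered variables in $[-1,1]$ exceeds $\eta$ in modulus with probability at most $2\exp(-m\eta^2/2)$. So
$$\mathbb E\,\Delta_{\mathcal H}\le\eta+2p(2m)^2\exp(-m\eta^2/2)$$
for all $P$ and all $\eta>0$. Markov's inequality finishes the proof. □

**Theorem 5.3** *Assume $U$ is bounded, $\mathcal F$ is a class of $C$-contractions $X\times U\to U$, and $\mathcal G$ is a class of $K$-Lipschitz maps $U\to[0,1]$. Then*
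$$\mathcal H=\{h\circ\tilde f_y: h\in\mathcal G,\ f\in\mathcal F,\ y\in U\}$$
*has the UCED property in each of the following cases.*

*(a) For every $L$, the class $\{\varphi\circ T_L:\varphi\in\mathcal H\}$ has the UCED property.*

*(b) $X$ and $U$ are totally bounded, and all $f\in\mathcal F$ are Lipschitz in $x$ with a common constant $K'>0$.*

*(c) $X\subseteq\mathbb R^{n_1}$, $U\subseteq\mathbb R^{n_2}$, and all $f\in\mathcal F$ are RNN transition functions with the same monotone activation $\sigma$.*

**Proof.** Let $D$ be the diameter of $U$. Suppose $f':X\times U\to U$ and $y'\in U$ are uniformly within $\delta$ of $f$ and $y$, and put $g_k=\tilde f'_{y'}\circ T_k$. Then $g_{k+1}(xs)=f'(x,g_k(s))$, so the calculation (1) gives $e(g_{k+1})\le C\,e(g_k)+\delta$. Hence
$$e(g_L)\le C^LD+\delta/(1-C).\tag{2}$$
With $\delta=0$, this and Lemma 5.2(1) prove (a).

For (b) and (c), fix a $\delta/2$-rounding $q$ of $U$ with range $V$, and a $\delta$-rounding $\rho$ of $[0,1]$. Put $y'=q(y)$ and $h'=\rho\circ h|_V$. Below we choose $f'$ with values in $V$ and within $\delta$ of $f$. By (2), the functions $h'\circ g_L$ approximate the members of $\mathcal H$ to within
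$$K\big(C^LD+\delta/(1-C)\big)+\delta,$$
which can be made arbitrarily small.

Fix $L$ and $\delta$. There are finitely many pairs $(y',h')$. Given this pair, the values of $h'\circ g_L$ on $m$ sequences are determined by the *table* of values $f'(x,v)$, where $v\in V$ and $x$ runs through the at most $mL$ entries of the truncated sequences. By Lemma 5.2, it suffices to bound the number of tables by a polynomial in $m$.

In case (b), fix a $\delta/(2K')$-rounding $\pi$ of $X$ and put $f'(x,u)=q(f(\pi(x),u))$. The number of tables is at most $|V|^{|\pi(X)||V|}$, independently of $m$.

In case (c), let $q$ select one point of $U$ in each half-open grid cube of side $\delta/2$ which meets $U$, and put $f'=q\circ f$. Only finitely many grid levels $\gamma$ matter, and each set $\{t:\sigma(t)\ge\gamma\}$ is empty, a half-line, or $\mathbb R$. Let $\Theta$ be the finite set of end points of these half-lines. The table is determined by the signs, in $\{-,0,+\}$, of the numbers
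$$(W_1x+W_2v+b)_j-\theta,\qquad j\le n_2,\quad\theta\in\Theta.$$
These are $M\le mL|V|n_2|\Theta|$ *affine* functions of the $r=n_2(n_1+n_2+1)$ weights.

Let $N(M,r)$ be the largest number of sign patterns of $M$ affine functions on $\mathbb R^r$. Each pattern of the first $M-1$ functions occupies a convex region. A nonconstant last function splits that region only if its zero hyperplane meets it, and then into at most three parts. Thus
$$N(M,r)\le N(M-1,r)+2N(M-1,r-1),\qquad N(0,r)=N(M,0)=1.$$
Induction gives $N(M,r)\le(2M+1)^r$, which is polynomial in $m$. □

Case (a) is Lemma 5.5 of HT. Case (b) is their Lemma 5.6, with boundedness read as in Section 3. Their further assumption that $\mathcal G\circ\mathcal F$ has the UCED property turns out to be unnecessary. Case (c) is their conclusion for networks, here for every monotone activation. It places no bound on the inputs, the input weights, the biases or the sequence length.

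## 6 Discussion

The simplification of the approximation theorem comes from improving an arbitrary machine by one step. Memory length, output values and input labels are extended together. No truncated network, finite-state network or space of infinite histories has to be constructed, and no errors have to be accumulated over time. In the converse, the choice of $\theta$ removes the case distinction on $\sigma(0)$ and also handles activations with flat pieces. For learnability, rounding to a grid which does not depend on the weights leaves only affine inequalities in the weights, so the capacity of unfolded sigmoidal networks never enters.

Several ingredients are inherited. Labeling an input by its action on finitely many states and storing inputs in a delay line are ideas of HT, and estimate (2) combines their Lemmas 3.2 and 3.4. Showing that a distance from finite approximability vanishes because it contracts is familiar from the fixed point theorem of (Darbo, 1955). Interpolation by steep sigmoids is classical, see (Sontag, 1992). Counting the outcomes of threshold tests follows (Baum and Haussler, 1989), the bound on sign patterns is a standard fact about hyperplane arrangements, and monotonicity was combined with Lipschitz bounds for feedforward networks in (Haussler, 1992). Our contribution is the one-step proof of Theorem 3.1 and the arrangement of these ingredients into elementary proofs of the remaining statements.
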